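\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\mom}{\operatorname{MoM}}
\newcommand{\lc}{\ell_{\rm c}}
\newcommand{\lf}{\ell_{\rm f}}

\title{Polylogarithmic Read Complexity for Exact Recovery From Grouped Rereads With Persistent Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Errors shared by all rereads of a molecule can make a sequence far easier to recover. We study an arbitrary length-\(L\) sequence whose molecules carry independent persistent substitutions. Each molecule is reread over its full span through a fixed, known memoryless synchronization channel, and the receiver knows which passes share a molecule. We assume bounded, state-independent output lengths, full-rank mean emissions, and distinct nondeterministic substitution laws. Then \(O(\log L)\) molecules with \((\log L)^{2+o(1)}\) passes each recover every sequence exactly, with high probability and in near-linear time. No noise rate needs to be small. If sites can be deleted and two symbols are confusable, every nonadaptive allocation needs \(\Omega(\log^3L)\) passes, so the read complexity is \((\log L)^{3+o(1)}\). On the same channels, redrawing the substitutions in each pass preserves the one-pass law but requires \(L^{\Omega(\log\log L)}\) passes, by a recent trace-reconstruction lower bound. The gain arises because persistent substitutions act as an unknown watermark that synchronizes the passes, however repetitive the sequence is.
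\end{abstract}

\begin{IEEEkeywords}
Nanopore sequencing, persistent-state channels, synchronization errors, trace reconstruction, read complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{sequencer} can spend its next read on a new molecule or on one it has already seen. Rereading looks like the weaker choice, since an error carried by the molecule returns in every pass. With insertions and deletions, however, the receiver must also decide where each symbol belongs. An error that returns in every pass marks a location, while an independent error does not.

Nanopores can reread individual proteins \cite{Brinkerhoff,Motone}. Ni, Dong, and Akan \cite{Ni} model such data by a canonical sequence, a persistent state, and pass-local synchronization noise. At fixed length, they identify the error floor of one molecule and give an achievable exponent for approaching it. They also compare receivers that treat the state as shared or as redrawn. Their results leave open how the required number of passes grows with the length, and what persistence costs when several molecules are available.

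Recovery from independent deletion-channel outputs is trace reconstruction \cite{Batu}. For arbitrary sequences, quasipolynomially many traces suffice \cite{BVW}. The lower bound \(\Omega(L^{3/2}/\log^7L)\) \cite{Chase} was recently raised to \(L^{\Omega(\log\log L)}\) \cite{OpenAI}. Random sequences are easier. Alignment by block sums gives exact recovery from subpolynomially many traces \cite{HPPZ}, and constantly many give small relative edit distance \cite{ChasePeres}. The closest result is due to Chen, De, Lee, Servedio, and Sinha \cite{Smoothed}, who recover a random perturbation of any binary sequence from \(L^{O(1)}\) deletion traces. A vote over molecules turns this into a polynomial bound for our problem on that channel, the best previous bound we know. They note that the alignment method of \cite{HPPZ} has no evident extension to an arbitrary underlying sequence.

We determine the read complexity up to a power of \(\log\log L\). Under the assumptions of Section~\ref{sec:model}, it is \((\log L)^{3+o(1)}\) with a shared state and superpolynomial with a redrawn one. Deliberate watermarks are established in coding \cite{DaveyMacKay} and in template mutagenesis for assembly \cite{LevyWigler}. We take two-scale block alignment from \cite{HPPZ} and extrapolation of the subword polynomial from \cite{Smoothed}. The new ingredients are an alignment test valid over any unknown canonical sequence, position-resolved word statistics for bounded synchronization channels, exact indexing across undecoded regions, and a converse for grouped passes.

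\section{Channel Model}
\label{sec:model}
\subsection{Grouped rereads}
The alphabets \(\cX,\cU,\cY\) are finite. The canonical sequence \(x\in\cX^L\) is unknown and has no prior. Each molecule independently draws states \(U_i\sim T_{x_i}\), independently over sites. Given \(U\), site \(i\) in pass \(r\) emits an independent word \(Z_{r,i}\sim w_{U_i}\) of at most \(B\) symbols from \(\cY\). The pass is the concatenation \(Y_r=Z_{r,1}\cdots Z_{r,L}\), without word boundaries. The receiver knows \(L\), \(T\), \(w\), and the molecule of each pass. We use the following conditions.
\begin{enumerate}
\item[(A1)] The law of \(|Z|\) does not depend on the state, and \(p=\E|Z|>0\).
\item[(A2)] The matrix \(\Gamma\) has full row rank, where \(\Gamma_{uy}\) is the mean number of symbols \(y\) in \(Z\sim w_u\).
\item[(A3)] The rows of \(T\) are distinct and \(\rho=\max_{x,u}T_{xu}<1\).
\item[(A4)] \(\delta=\Pr\{|Z|=0\}>0\), and two rows of \(T\) have intersecting supports.
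\end{enumerate}
Only the lower bounds use (A4). Logarithms are natural. Positive constants \(c,C\) and implied constants depend only on the channel and may change between uses. The parameters \(L\), \(J\), and \(\Lambda\) below are sufficiently large.

An allocation fixes in advance the number of molecules and the number of passes of each. Let \(\mathcal N_{\rm sh}(L)\) be the least total number of passes for which some allocation and decoder recover every \(x\) with probability at least \(2/3\). Define \(\mathcal N_{\rm pass}(L)\) likewise when \(U\) is redrawn for each pass. The two experiments have the same one-pass law.

\subsection{Nanopore specialization}
In \cite{Ni}, a site first inserts a uniform symbol with probability \(p_{\rm ins}\). It then emits zero, one, or two independent draws from a row \(E_u\), with probabilities \(p_{\rm del}\), \(1-p_{\rm del}-p_{\rm dup}\), and \(p_{\rm dup}\). Thus (A1) holds with \(B=3\) and \(\delta=(1-p_{\rm ins})p_{\rm del}\), and
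\[
\Gamma=(1-p_{\rm del}+p_{\rm dup})E+p_{\rm ins}\one\one^{\mathsf T}/|\cY|.
\]
Since \(\Gamma\one=p\one\), a left null vector of \(\Gamma\) sums to zero and hence annihilates \(E\) when \(p_{\rm del}<1\). So (A2) holds if \(E\) is invertible. The primary emission matrix of \cite{Ni} is invertible, since multiplying its column F by \(1.4\) makes it strictly row diagonally dominant. Both of its families \(T=(1-q)I+qR\) have positive entries and satisfy (A3) for \(0<q<1/2\). The full-span versions of all 16 target channels in \cite{Ni} therefore satisfy (A1)--(A4).

\subsection{Coordinates and dual scores}
The receiver pads both ends of a molecule with a fixed canonical symbol, simulating the padded states once and their words in each pass. Padding is generated on demand, so we index sites by \(\mathbb Z\). Put \(\tau_r(1)=0\) and \(\tau_r(i+1)=\tau_r(i)+|Z_{r,i}|\). \emph{Cut} \(t\) lies between output symbols \(t\) and \(t+1\). Its site \(\sigma_r(t)\) is the unique \(a\) with \(\tau_r(a)\le t<\tau_r(a+1)\).

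By (A1) and (A2), there is a linear map \(f\mapsto\widetilde f\) from \(\mathbb R^{\cU}\) to \(\mathbb R^{\cY}\) with \(\Gamma\widetilde f=f\) that sends the constant \(1\) to the constant \(1/p\). Extend \(\widetilde f\) to words by summing over symbols, so that
\begin{equation}
\E[\widetilde f(Z)\mid U=u]=f(u).
\label{eq:dual}
\end{equation}
Write \(\iota_u\) for the dual of the indicator of \(u\). Fix an injective \(g:\cU\to[0,1]\) and set \(\xi=\widetilde g\).

\section{Reliability Analysis and Receiver Design}
\subsection{Read complexity}

\begin{theorem}[Exact recovery of every sequence]
\label{thm:upper}
Assume (A1)--(A3). There are a constant \(C\) and a randomized receiver with the following property. Given \(\lceil C\log L\rceil\) molecules with
\begin{equation}
K=\lceil(\log L)^2(\log\log L)^C\rceil
\label{eq:K}
\end{equation}
passes each, it recovers any \(x\in\cX^L\) with probability at least \(1-1/L\), using \(L(\log L)^{O(1)}\) arithmetic operations.
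\end{theorem}

\begin{theorem}[Allocation converse]
\label{thm:lower}
Assume (A1) and (A4). There is \(c_0>0\) such that the following holds. Suppose an allocation has at most \(L^{1/6}\) molecules, and at most \(c_0\log L\) of them receive more than \(c_0\log^2L\) passes. Then the worst-case success probability of every decoder tends to zero.
\end{theorem}

Both dimensions of the design in Theorem~\ref{thm:upper} are therefore needed, up to the power of \(\log\log L\). Even \(L^{1/6}\) molecules cannot compensate for rereading each only \(o(\log^2L)\) times.

\begin{corollary}[Shared versus redrawn state]
\label{cor:gap}
Under (A1)--(A4),
\begin{gather}
c\log^3L\le\mathcal N_{\rm sh}(L)\le(\log L)^3(\log\log L)^C,
\label{eq:shared}\\
\mathcal N_{\rm pass}(L)\ge L^{c\log\log L}.
\label{eq:local}
\end{gather}
The bound \eqref{eq:local} also applies to molecules without persistent errors, that is, to \(T=I\) with the same \(w\).
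\end{corollary}

Inequality \eqref{eq:local} follows by a direct reduction from the preprint \cite{OpenAI}. Using \cite{Chase} instead gives \(cL^{3/2}/\log^7L\). No other result here relies on a trace-reconstruction theorem. For the nanopore family, changing \(q\) from zero to any fixed value in \((0,1/2)\) lowers the read complexity from superpolynomial to polylogarithmic.

Theorem~\ref{thm:upper} rests on a guarantee for one molecule.

\begin{theorem}[Correctly indexed states]
\label{thm:single}
Assume (A1)--(A3). From \(K\) passes of one molecule, with \(K\) as in \eqref{eq:K}, the receiver of Section~\ref{sec:receiver} computes \(\widehat U_{1:L}\) in \(L(\log L)^{O(1)}\) operations, and
\[
\max_{x\in\cX^L}\ \max_{1\le i\le L}\Pr\{\widehat U_i\ne U_i\}\longrightarrow0.
\]
\end{theorem}

The receiver need not decode the difficult regions of a molecule. It measures their lengths exactly, so that later symbols retain their indices. Other molecules supply the missing content.

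\subsection{Two-pass synchronization}
The test compares a window \(y_{1:n}\) of a reference pass \(0\) with a window \(y'_{1:n}\) of another pass. For an integer \(J\), set
\[
\lambda=J^{12},\qquad n=(J+2)\lambda,\qquad \ell=\lceil2n/p\rceil.
\]
Fix a smooth \(\phi:\mathbb R\to\mathbb R^2\), supported in \([0,1]\), whose coordinates are orthonormal in \(L^2\). For \(1\le j\le J\), let \(\phi_j(t)=\phi(t/\lambda-j)\), with derivative \(\dot\phi_j\). For \(\alpha_1,\alpha_2\in\mathbb R^2\), let \(Q_u(\alpha_1,\alpha_2)\) be the covariance matrix of \(\alpha_1\xi(Z)+\alpha_2|Z|\) under \(w_u\). Compute
\begin{align*}
F_j&=\lambda^{-1/2}\sum_t\phi_j(t)\xi(y_t),\\
\widehat H_j(s)&=\sum_{t>s}\dot\phi_j(t)\xi(y_t),\qquad \widehat h_j=\widehat H_j(0),\\
\widehat\Sigma_j&=\frac1\lambda\sum_{j\lambda<t\le(j+1)\lambda}\ \sum_u\iota_u(y_t)\,Q_u\bigl(\phi_j(t),\widehat H_j(t)\bigr).
\end{align*}
Primes denote the same quantities for \(y'\). Put
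\[
\Pi(h)=I-\frac{hh^{\mathsf T}}{|h|^2+J^{-4}},\qquad\widehat\Pi_j=\Pi(\widehat h'_j).
\]
For a small constant \(\kappa>0\) fixed in the proof, the scale-\(J\) test accepts when
\begin{gather}
|F_j-F'_j|\le J^2,\quad|\widehat h_j-\widehat h'_j|\le J^{-2}\quad\text{for all }j,
\label{eq:check}\\
\sum_j\Bigl\{|\widehat\Pi_j(F_j-F'_j)|^2-\operatorname{tr}\bigl[\widehat\Pi_j^2(\widehat\Sigma_j+\widehat\Sigma'_j)\bigr]\Bigr\}\le\frac{\kappa J}2.
\label{eq:test}
\end{gather}
When \(x\) has strong local contrast, timing drift can move \(F_j\) much more than the persistent substitutions do. To first order, this movement is along \(\widehat h_j\), and \(\widehat\Pi_j\) removes it. The trace term subtracts the remaining read noise. What is left measures whether the two windows share their persistent states.

The windows \emph{at site} \(a\) in pass \(r\) are those following the cuts \(\tau_r(a)+e\), \(0\le e<B\). The pass \emph{overruns} at \(a\) if \(\tau_r(a+\ell)<\tau_r(a)+n+B\). Compare pass \(0\) at site \(a\) with pass \(r\ne0\) at site \(a'\). Let \(\mathcal F_r(a,a')\) be the event that either overruns or some pair of their windows is accepted. For \(a'=a\), let \(\mathcal M_r(a)\) be the event that either overruns or some pair is rejected. Each event depends only on the words of the \(\ell\) sites starting at \(a\) in pass \(0\) and at \(a'\) in pass \(r\).

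\begin{proposition}[Alignment over an unknown sequence]
\label{prop:test}
Under (A1)--(A3), for every \(x\) and \(|a-a'|\ge\ell\),
\begin{align*}
\Pr\{\mathcal M_r(a)\mid U\}&\le e^{-cJ},\\
\Pr\{\mathcal F_r(a,a')\mid U_{a':a'+\ell-1}\}&\le e^{-cJ}.
\end{align*}
\end{proposition}

\subsection{Position-resolved word statistics}
Alignment locates a pass only approximately. The next statement recovers weighted counts of short state words from such a location.

\begin{proposition}[Local inversion]
\label{prop:word}
Assume (A1) and (A2). Fix \(C_1>0\) and a smooth \(\omega\) supported in \([1,13]\). Constants may also depend on these. For an integer \(\Lambda\) and \(v\in\cU^k\), \(2\le k\le C_1\log\Lambda\), there is a function \(\Phi_{v,\omega}\) of \(14\Lambda\) output symbols, bounded by \(\Lambda^C\) and computable in \(\Lambda^C\) operations, with the following property.

Fix any state sequence \(u\) and site \(a_0\). In one pass, let \(\theta\) be a cut such that \(\tau(a_0)-\theta\) lies in \([0,\Lambda/2]\) and is a function of the words before site \(a_0\). Then
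\begin{multline}
\Bigl|\E\,\Phi_{v,\omega}(Y_{\theta+1:\theta+14\Lambda})\\
-\sum_{i:\,u_{i:i+k-1}=v}\E\,\omega\Bigl(\frac{\tau(i)-\theta}\Lambda\Bigr)\Bigr|\le\Lambda^{-2}.
\label{eq:word}
\end{multline}
\end{proposition}

The exponent \(C\) may be large. We apply the proposition with \(\Lambda\) a power of \(\log\log L\), so it does not affect the power of \(\log L\).

\subsection{The single-molecule receiver}
\label{sec:receiver}
Use a coarse scale \(J_{\rm c}=\lceil\log^2L\rceil\) and a fine scale \(J_{\rm f}=\lceil(\log\log L)^2\rceil\), with site spans \(\lc\) and \(\lf\). Set
\begin{gather*}
\Lambda=\lf^2,\qquad k=\lceil2\log\Lambda/\log(1/\rho)\rceil,\\
\Lambda_1=\lceil15\Lambda/p\rceil,\qquad M=\Lambda_1\lceil\log L\rceil.
\end{gather*}
Besides pass \(0\), take \(\lceil\log L\rceil\) groups of \(K_0=\lceil\Lambda^{C_2}\log L\rceil\) passes, with \(C_2\) large. This fits within \eqref{eq:K}. Let \(\mom\) denote the median of the group means of a per-pass quantity.

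Fix three smooth weights. The weight \(\omega_{\rm in}\) equals one on \([6,8]\) and is supported in \([5,9]\). The weight \(\omega_{\rm out}\) equals one on \([2,12]\) and is supported in \([1,13]\). Both take values in \([0,1]\). The weight \(\omega_{\rm pos}(z)\) equals \(z\) on \([4,10]\) and is supported in \([3,11]\). Process the reference cuts \(t=-M,\ldots,|Y_0|\) in order.

\begin{enumerate}
\item \emph{Coarse alignment.} In each pass \(r\), choose a cut \(\vartheta_r(t)\) within \(3B\lc\) of \(\vartheta_r(t-1)\) that the coarse test accepts against \(t\). Keep the previous cut if there is none. Initially \(\vartheta_r(-M-1)=0\).
\item \emph{Fine alignment.} Let \(\theta_r(t)\) be the leftmost cut within \(2B\lc\) of \(\vartheta_r(t)\) that the fine test accepts against \(t\). Use \(\vartheta_r(t)\) if there is none.
\item \emph{Anchors.} For each \(v\in\cU^k\), evaluate the word statistics after \(\theta_r(t)\). Declare \((t,v)\) an anchor if \(\mom\Phi_{v,\omega_{\rm in}}\ge1/2\) and \(\mom\Phi_{v,\omega_{\rm out}}\le3/2\). Its position estimate in pass \(r\) is
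\[
S_r(t,v)=\theta_r(t)+\Lambda\Phi_{v,\omega_{\rm pos}}.
\]
\item \emph{Indexing.} For \(t\le M\), give the anchor the index \(1+\operatorname{round}(\mom S_r(t,v)/p)\). For \(t>M\), each of the preceding \(M\) cuts \(t'\) that has an indexed anchor selects one, \((t',v')\). It proposes that anchor's index plus
\begin{equation}
\operatorname{round}\bigl(\mom[S_r(t,v)-S_r(t',v')]/p\bigr).
\label{eq:distance}
\end{equation}
Adopt an index only if it receives more than \(M/2\) proposals.
\end{enumerate}
Finally, let \(\widehat U_i\) be the first letter of the word of any anchor with index \(i\). Choose it arbitrarily if there is no such anchor.

The three logarithms in \eqref{eq:shared} have separate roles. One overcomes the timing variance between anchors. The second makes all rounded distances correct simultaneously. The third removes persistent substitutions by a vote over molecules.

\section{Discussion and Limitations}
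These results agree with the single-molecule floor of \cite{Ni}. Persistence limits what one molecule reveals about a symbol, but it also lets the receiver assign that symbol its index. A receiver cannot create the same effect by adding noise afterward, because adding the same substitution to several passes requires their alignment.

Achievability extends to partial coverage if each pass is recognizably full-span with a fixed probability \(h>0\), independently of the other passes, the states, and the words. One takes \(\lceil2K/h\rceil\) passes and keeps those so recognized. With the unclipped endpoint offsets \(-2,\ldots,2\) of \cite{Ni}, the observed pair \((-1,L+2)\) certifies a full span. The lower bounds are proved only for full-span passes and nonadaptive allocations.

The analysis is asymptotic and its constants are large. We report no numerical evaluation and make no claim at \(L=24\). The channel is fixed and known, and persistent errors are substitutions only. Persistent insertions or deletions, context-dependent emissions, and vanishing \(q\) are not covered. Whether the power of \(\log\log L\) can be removed remains open.

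\section{Conclusion}
Under (A1)--(A4), exact recovery of an arbitrary sequence from grouped full-span rereads takes \((\log L)^{3+o(1)}\) passes and is possible in near-linear time. Independent passes with the same marginal law require superpolynomially many. On these channels and for long sequences, the synchronization supplied by a persistent state outweighs the ambiguity it introduces.

\appendices
\section{Proofs}

\paragraph{Proof of Proposition~\ref{prop:test}}
A union bound lets us fix the two offsets \(e\). We first analyze one window conditional on its states, renumbered \(u_1,\ldots,u_\ell\). Write \(g_i=g(u_i)\) and \(D_i=\sum_{i'<i}(|Z_{i'}|-p)\). The symbols of site \(i\) have window positions \(ip+D_i+O(1)\). Define \(I_j=\{i:j\lambda<ip\le(j+1)\lambda\}\) and
\begin{align*}
\mu_j&=\lambda^{-1/2}\sum_i\phi_j(ip)g_i,\\
H_j(s)&=\sum_{i:\,ip>s}\dot\phi_j(ip)g_i,\qquad h_j=H_j(0),\\
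\epsilon_j&=\lambda^{-1/2}\sum_{i\in I_j}\bigl[\phi_j(ip)(\xi(Z_i)-g_i)\\
&\hspace{7em}+H_j(ip)(|Z_i|-p)\bigr].
\end{align*}
Both \(H_j\) and \(\widehat H_j\) have supremum and total variation \(O(1)\). The \(\epsilon_j\) are independent, centered, and sub-Gaussian with parameter \(O(1)\). Their covariances are \(\Sigma_j=\lambda^{-1}\sum_{i\in I_j}Q_{u_i}(\phi_j(ip),H_j(ip))\).

\emph{Linearization.} Since \(\ell=O(J^{13})\), Hoeffding's inequality gives the following outside probability \(e^{-cJ}\). All partial sums of \(|Z_i|-p\) and of each \(\iota_u(Z_i)-\one\{u_i=u\}\) have magnitude at most \(J^7\), and all \(|\epsilon_j|\le J\). In particular, there is no overrun. The signed measures with masses \(\iota_u(y_t)\) at \(t\) and \(\one\{u_i=u\}\) at \(ip\) then have distribution functions within \(O(J^7)\) on \([0,n]\). Summation by parts gives
\[
\sum_t\psi(t)\iota_u(y_t)=\sum_i\psi(ip)\one\{u_i=u\}+O(J^7)
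\]
simultaneously for all \(\psi\) supported in \([0,n]\) with supremum and total variation \(O(1)\). Apply this first to \(\lambda\dot\phi_j(t)\one\{t>s\}\) and then to the weights in \(\widehat\Sigma_j\). We obtain
\begin{equation}
\sup_s|\widehat H_j(s)-H_j(s)|+\|\widehat\Sigma_j-\Sigma_j\|=O(J^{-5}).
\label{eq:plugin}
\end{equation}

Only \(O(\lambda)\) sites contribute to \(F_j\). Taylor expansion, with total remainder \(O(1+J^{14}/\lambda)\), yields
\[
\sqrt\lambda F_j=\sum_{i\in I_j}[\phi_j(ip)+D_i\dot\phi_j(ip)]\xi(Z_i)+O(J^2).
\]
The sum of \(D_i\dot\phi_j(ip)(\xi(Z_i)-g_i)\), stopped when \(|D_i|>J^7\), is a martingale with \(O(J^{12})\) increments of size \(O(J^{-5})\). By Azuma's inequality, it is \(O(J^2)\) for all \(j\) outside probability \(e^{-cJ}\). Exchanging the order of summation gives
\[
\sum_{i\in I_j}D_i\dot\phi_j(ip)g_i=D_{\min I_j}h_j+\sum_{i\in I_j}H_j(ip)(|Z_i|-p).
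\]
Hence, with \(d_j=D_{\min I_j}/\sqrt\lambda\),
\begin{equation}
F_j=\mu_j+\epsilon_j+d_jh_j+O(J^{-4}),\qquad|d_j|\le J.
\label{eq:linear}
\end{equation}

\emph{Concentration.} Assume \eqref{eq:plugin} and \eqref{eq:linear} for both windows. The symmetric matrix \(\Pi(h)\) has norm one, satisfies \(|\Pi(h)h|\le J^{-2}\), and is \(O(J^2)\)-Lipschitz in \(h\). Set \(\Pi_j=\Pi(h'_j)\) and \(b_j=\Pi_j(\mu_j-\mu'_j)\). Then \(\widehat\Pi_j-\Pi_j=O(J^{-3})\). If \eqref{eq:check} holds, both \(\Pi_jh_j\) and \(\Pi_jh'_j\) are \(O(J^{-2})\), so
\[
\widehat\Pi_j(F_j-F'_j)=b_j+\Pi_j(\epsilon_j-\epsilon'_j)+O(1/J).
\]
Put \(\beta=\sum_j|b_j|^2\) and
\begin{align*}
A&=\sum_j|b_j+\Pi_j(\epsilon_j-\epsilon'_j)|^2,\\
V&=\sum_j\operatorname{tr}[\Pi_j^2(\Sigma_j+\Sigma'_j)]=O(J).
\end{align*}
Under \eqref{eq:check}, the left side of \eqref{eq:test} therefore equals
\begin{equation}
\bigl(\sqrt A+O(J^{-1/2})\bigr)^2-V+O(1).
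\label{eq:stat}
\end{equation}
Given the states, the two passes are independent. The variable \(A-V-\beta\) is a centered sub-Gaussian term with variance proxy \(O(\beta)\), plus a sum of \(J\) independent centered subexponential terms. The sub-Gaussian and Bernstein bounds give
\begin{equation}
|A-V-\beta|\le(\beta+\kappa J)/8
\label{eq:conc}
\end{equation}
outside probability \(e^{-cJ}\), for any fixed \(\kappa>0\).

If \(a=a'\), then \(\mu_j=\mu'_j\) and \(h_j=h'_j\). Thus \eqref{eq:plugin} and \eqref{eq:linear} imply \eqref{eq:check}. Also \(A\le V+\kappa J/8\), so the test accepts by \eqref{eq:stat}. This proves the first claim.

\emph{Separation.} If \(\beta\ge\kappa J\), then \eqref{eq:conc} gives \(A\ge V+3\kappa J/4\), and either \eqref{eq:check} or \eqref{eq:test} fails. It remains to show that \(\beta\ge\kappa J\) is likely when \(|a-a'|\ge\ell\). Condition on the primed states only. Choose unit vectors \(e_j\perp h'_j\). Since \(\Pi_je_j=e_j\), we have \(|b_j|\ge|e_j^{\mathsf T}(\mu_j-\mu'_j)|\).

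The variables \(e_j^{\mathsf T}\mu_j\) are independent. Each is a sum of independent terms of size \(O(\lambda^{-1/2})\). Injectivity of \(g\) and \(\rho<1\) give \(\nu=\min_{x\in\cX}\operatorname{Var}_{T_x}(g)>0\). By orthonormality, each sum has variance at least \(\nu/(2p)\). The Berry--Esseen theorem now provides \(\kappa>0\), depending only on \(\nu/p\), such that each sum lies within \(\sqrt{2\kappa}\) of any prescribed value with probability at most \(1/4\). Outside probability \(e^{-J/8}\), at least half of the \(b_j\) satisfy \(|b_j|^2\ge2\kappa\). Then \(\beta\ge\kappa J\).

\paragraph{Proof of Proposition~\ref{prop:word}}
We construct matrices whose product along the output has the same mean as a word-counting automaton run on the states.

\emph{Matrix inversion.} Use the maximum absolute row-sum norm. For square matrices \((\mathsf C_u)\), put \(\mathsf A_y=I+\sum_u\iota_u(y)\mathsf C_u\), and let \(\mathsf A_Z\) be the ordered product over the word \(Z\). By \eqref{eq:dual},
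\[
\E[\mathsf A_Z\mid U=u]=I+\mathsf C_u+\mathsf R_u(\mathsf C),
\]
where \(\mathsf R_u\) is a noncommutative polynomial with terms of degrees \(2,\ldots,B\). Fix \(\eta>0\) small enough that \(\mathsf R\) is \(1/2\)-Lipschitz on \(\max_u\|\mathsf C_u\|\le8\eta\), and that \(8\eta<\min(1,p)\). This choice is independent of the dimension. Whenever \(\max_u\|\Delta_u\|\le4\eta\), the contraction \(\mathsf C\mapsto\Delta-\mathsf R(\mathsf C)\) gives a unique solution in that ball of
\begin{equation}
\E[\mathsf A_Z\mid U=u]=I+\Delta_u\quad(u\in\cU).
\label{eq:inverse}
\end{equation}
The solution is \(2\)-Lipschitz in \(\Delta\). Iteration preserves block upper triangularity, and each diagonal block solves its own instance of \eqref{eq:inverse}.

Take a first block with coordinates \(0,\ldots,d\), followed by \(k\) scalar stages. Let \(\mathsf N\) act on the first block, with \(\mathsf N_{l+1,l}=\gamma\) and all other entries zero. For \(\zeta\in[1-2\eta,1-\eta]\), specify the nonzero parts of \(\Delta_u\) as follows.
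\begin{itemize}
\item The first diagonal block is \(\E e^{|Z|\mathsf N}-I\).
\item Stages \(1,\ldots,k-1\) have diagonal entry \(\zeta-1\).
\item The entry from stage \(j-1\) to stage \(j\) is \(\eta_1\one\{u=v_j\}\), where stage \(0\) means coordinate \(0\) of the first block.
\end{itemize}
The constants \(\gamma,\eta_1>0\) are small and independent of \(d\) and \(k\). Since \(\sum_u\iota_u=1/p\), uniqueness and (A1) give
\[
\mathsf A_y=\begin{pmatrix}e^{\mathsf N}&\mathsf G_y\\0&\mathsf A^\circ_y\end{pmatrix},
\]
where \(\mathsf A^\circ_y\) is upper triangular with diagonal \((z_\zeta,\ldots,z_\zeta,1)\). Here \(\E z_\zeta^{|Z|}=\zeta\) and \(0<z_\zeta\le1-\eta/(2p)\). Comparison with the solution for \(\eta_1=0\) shows that the part of \(\mathsf A_y\) off its diagonal blocks has norm \(O(\eta_1)\). For small \(\eta_1\), the restriction of \(\mathsf A^\circ_y\) to its first \(k-1\) stages thus has norm at most \(1-c\). With \(\mathbf e_k\) the last unit column, the limit
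\[
\mathbf s_t=\lim_{m\to\infty}\mathsf A^\circ_{y_{t+1}}\cdots\mathsf A^\circ_{y_{t+m}}\mathbf e_k
\]
is uniformly bounded and is approached geometrically.

\emph{Gapped counts.} Shift output positions so that \(\theta=0\). Let \(\mathbf r(t)\) be the row with entries \((\gamma\Lambda)^{-l}\omega^{(l)}(t/\Lambda)\), \(0\le l\le d\). Taylor's theorem gives \(\mathbf r(t)e^{s\mathsf N}=\mathbf r(t+s)+O_d(\Lambda^{-d-1})\) for \(0\le s\le B\). Define
\[
\Psi_\zeta=\eta_1^{-k}\sum_{t\ge1}\mathbf r(t-1)\mathsf G_{y_t}\mathbf s_t.
\]
Group the sum by emitting site. Sites before \(a_0\) contribute nothing. Up to the Taylor error, site \(i\) contributes \(\mathbf r(\tau(i))\), times the upper right block of \(\mathsf A_{Z_i}\), times \(\mathbf s_{\tau(i+1)}\). These factors depend on the words before, at, and after site \(i\), respectively, so they are independent. Only \(O(\Lambda)\) output symbols incur a Taylor error. By \eqref{eq:inverse} and bounded convergence,
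\begin{equation}
\E\Psi_\zeta=P(\zeta)+O_d(\eta_1^{-k}\Lambda^{-d}),
\label{eq:gapped}
\end{equation}
where
\[
P(\zeta)=\sum_{\substack{i_1<\cdots<i_k\\u_{i_j}=v_j\ \forall j}}\E\,\omega(\tau(i_1)/\Lambda)\,\zeta^{i_k-i_1-k+1}.
\]
This is a weighted form of the subword polynomial of \cite{Smoothed}, and \(P(0)\) is the sum in \eqref{eq:word}. The expected number of sites \(i\ge a_0\) with \(\tau(i)\le13\Lambda\) is \(O(\Lambda)\). Thus \(P\) is analytic in the unit disk, with \(|P(\zeta)|\le C\Lambda(1-|\zeta|)^{-k}\).

\emph{Extrapolation.} Take \(m\) equally spaced nodes \(\zeta_l\) spanning \([1-2\eta,1-\eta]\). Put \(r_0=1-\eta/2\) and
\[
\mathsf b(\zeta)=\prod_{l=1}^m\frac{r_0(\zeta-\zeta_l)}{r_0^2-\zeta_l\zeta},\qquad
\alpha_l=-\frac{\mathsf b(0)}{\zeta_l\mathsf b'(\zeta_l)}.
\]
On \(|\zeta|=r_0\), we have \(|\mathsf b|=1\), whereas \(|\mathsf b(0)|\le e^{-cm}\). Applying the residue theorem to \(P(\zeta)\mathsf b(0)/(\zeta\mathsf b(\zeta))\) on this circle gives
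\[
\Bigl|P(0)-\sum_l\alpha_lP(\zeta_l)\Bigr|\le C\Lambda(2/\eta)^ke^{-cm}.
\]
Moreover, \(|\mathsf b'(\zeta_l)|\ge(\eta/m)^{m-1}(l-1)!(m-l)!\ge C^{-m}\). Choose \(m=O(\log\Lambda)\) so that the displayed error is at most \(\Lambda^{-3}\). Then \(\eta_1^{-k}\sum_l|\alpha_l|\) is bounded by a power of \(\Lambda\) independent of \(d\). Choose the constant \(d\) so that the combined errors from \eqref{eq:gapped} are at most \(\Lambda^{-3}\).

Define \(\Phi_{v,\omega}=\sum_l\alpha_l\Psi_{\zeta_l}\), stopping the fixed-point iterations and the products defining \(\mathbf s_t\) after \(O(\log\Lambda)\) steps. Geometric convergence makes the additional error at most \(\Lambda^{-3}\). The resulting statistic reads only the first \(14\Lambda\) symbols and has the stated size and cost.

\paragraph{Proof of Theorem~\ref{thm:single}}
All estimates are uniform in \(x\). Put \(W=\lceil\log^{27}L\rceil\), so that \(\lc=o(W)\). Also, \(M\) and every fixed power of \(\Lambda\) are \(o(\lc)\).

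\emph{Coarse alignment.} Let \(\mathcal E\) be the following event on the sites in \([-L,2L]\). No coarse event \(\mathcal M_r(a)\), or \(\mathcal F_r(a,a')\) with \(|a-a'|\ge\lc\), occurs, and every \(\lceil2M/p\rceil\) consecutive sites emit more than \(M\) symbols in pass \(0\). Proposition~\ref{prop:test} and Hoeffding's inequality give \(\Pr(\mathcal E)=1-o(1)\). On \(\mathcal E\),
\begin{equation}
|\vartheta_r(t)-\tau_r(\sigma_0(t))|\le B\lc
\label{eq:coarse}
\end{equation}
for all \(r,t\). Indeed, \(\sigma_0(-M)=O(M)\), and successive reference sites differ by \(O(M)\). By induction, the search range contains \(\tau_r(\sigma_0(t))\), which is accepted. Every accepted cut has a site at distance less than \(\lc\) from \(\sigma_0(t)\), which gives \eqref{eq:coarse}. Since there are no coarse overruns, all candidates in both searches have sites within \(O(\lc)\le W\) of \(\sigma_0(t)\).

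\emph{Reliable sites.} From now on \(\mathcal M\) and \(\mathcal F\) refer to the fine test. Set
\[
\mathcal B_r(a)=\mathcal M_r(a)\cup\bigcup_{a-W\le a'\le a-\lf}\mathcal F_r(a,a').
\]
Let \(\pi(a)\) be its conditional probability given \(U\) and the words of pass \(0\). Let \(\mathcal G_a\) be generated by the states and reference words before site \(a\). Then \(\pi(a)\) is \(\mathcal G_{a+\lf}\)-measurable, and Proposition~\ref{prop:test} gives
\[
\E[\pi(a)\mid\mathcal G_a]\le(W+1)e^{-cJ_{\rm f}}=:\varepsilon^2.
\]
The number \(\varepsilon\) is smaller than every fixed power of \(1/\log L\). Call \(a\) \emph{reliable} if \(\pi(a)\le\varepsilon\). Given \(\mathcal G_a\), it is unreliable with probability at most \(\varepsilon\).

Call \(a\) \emph{useful} if it is reliable and the length-\(k\) state word starting at \(a+\lceil7\Lambda/p\rceil\) starts nowhere else in \([a,a+14\Lambda/p]\). Two words with different starts agree with probability at most \(\rho^k\le\Lambda^{-2}\), as one sees by revealing states from left to right. Hence usefulness is \(\mathcal G_{a+\Lambda_1}\)-measurable and fails with probability at most \(\varepsilon_1=\varepsilon+O(1/\Lambda)=o(1)\), given \(\mathcal G_a\).

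An interval of \(M\) sites has \(m=\lceil\log L\rceil\) sites in each residue class modulo \(\Lambda_1\). For fixed \(\alpha>0\), successive conditioning bounds the probability that more than \(\alpha m\) sites of a class are not useful by \(2^m\varepsilon_1^{\alpha m}\le L^{-2}\). With probability \(1-o(1)\), every such interval in \([-L,2L]\) thus has at most \(\alpha M\) sites that are not useful.

A reference cut inherits the labels of its site. On \(\mathcal E\), any \(M\) consecutive cuts span \(O(M)\) sites, and each site has at most \(B\) cuts. For small \(\alpha\), it follows that
\begin{equation}
\text{at least \(2/3\) of any \(M\) consecutive cuts are useful.}
\label{eq:dense}
\end{equation}

\emph{Ideal pointers.} Condition on \(U\) and the reference words, assuming the part of \(\mathcal E\) that concerns only reference lengths. The other passes are then independent and identically distributed. We do not condition on the rest of \(\mathcal E\).

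Fix \(t\) and put \(a=\sigma_0(t)\). If \(\mathcal M_r(a)\) occurs, let \(\theta_r^*(t)=\tau_r(a)\). Otherwise let \(\theta_r^*(t)\) be the leftmost accepted cut in \([\tau_r(a-\lf),\tau_r(a)]\), which exists because \(\tau_r(a)\) is accepted. By \eqref{eq:coarse}, this interval lies in the fine search range on \(\mathcal E\). An accepted candidate to its left would imply \(\mathcal B_r(a)\). Therefore
\begin{equation}
\theta_r(t)=\theta_r^*(t)\quad\text{on }\mathcal E\setminus\mathcal B_r(a).
\label{eq:ideal}
\end{equation}
The offset \(\tau_r(a+\lf)-\theta_r^*(t)\) lies in \([0,2B\lf]\). It depends only on words before \(a+\lf\), because \(\mathcal M_r(a)\) includes overruns. Thus Proposition~\ref{prop:word} applies to \(\theta_r^*(t)\). Stars denote statistics computed at this pointer.

Give site \(i\) the coordinate \(z_i=p(i-a)/\Lambda\). Outside probability \(e^{-c\Lambda}\), the ratio \((\tau_r(i)-\theta_r^*(t))/\Lambda\) is within \(1/4\) of \(z_i\) whenever \(0\le z_i\le14\). All other sites have total expected weight \(O(e^{-c\Lambda})\). Locating each occurrence of \(v\) by the coordinate of its start, \eqref{eq:word} gives the following.
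\begin{enumerate}
\item[(i)] With no occurrence in \([4.5,9.5]\), \(\E\Phi^*_{v,\omega_{\rm in}}=o(1)\).
\item[(ii)] With two or more in \([2.5,11.5]\), \(\E\Phi^*_{v,\omega_{\rm out}}\ge2-o(1)\).
\item[(iii)] With one in \([6.5,7.5]\) and no other in \([0,14]\), both means are \(1+o(1)\).
\item[(iv)] With one in \([4.5,9.5]\), at site \(i\), and no other in \([2.5,11.5]\), the error \(S_r^*(t,v)-\tau_r(i)\) has mean \(o(1)\) and magnitude at most \(\Lambda^C\).
\end{enumerate}
In case (iv), call \((t,v)\) \emph{proper}, with site \(i\). Take two proper pairs with \(|t-t'|\le M\) and sites \(i,i'\). Then \(|i-i'|=O(M)\), so \(S_r^*(t,v)-S_r^*(t',v')\) has mean \(p(i-i')+o(1)\) and variance \(O(M+\Lambda^C)\). For a proper pair with \(|t|\le M\), the variable \(S_r^*(t,v)\) has mean \(p(i-1)+o(1)\) and the same variance bound.

\emph{Simultaneous accuracy.} Consider any count statistic at a reliable cut, or any of the preceding position statistics at reliable cuts. Say that a group fails if one of its passes has a relevant event \(\mathcal B_r\), or if its starred sample mean deviates from its expectation by more than \(\min(1,p)/10\). The first event has probability at most \(2K_0\varepsilon=o(1)\). For large \(C_2\), Chebyshev's inequality gives \(o(1)\) for the second. Groups are independent, so at least half fail with probability at most \(L^{-2}\).

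There are only \(L(\log L)^{O(1)}\) such statistics, since \(|\cU|^k=\Lambda^{O(1)}\). Take a union bound and use \eqref{eq:ideal}. With probability \(1-o(1)\), the event \(\mathcal E\), property \eqref{eq:dense}, and the following statements all hold. At reliable cuts, every anchor is proper and every pair in case (iii) is an anchor. Their initial indices and their rounded distances \eqref{eq:distance} are exact.

\emph{Indexing.} On this event, every useful cut has an anchor. Induction on \(t\), using \eqref{eq:dense}, shows that every anchor at a reliable cut receives its true site as index.

Consider an indexed anchor at an unreliable cut \(t>M\). By \eqref{eq:dense}, at least one useful cut proposed its index. By \eqref{eq:coarse}, every difference entering \eqref{eq:distance} is \(O(\lc)\). Its index is therefore within \(W\) of \(\sigma_0(t)\). The same holds for \(t\le M\), where every \(S_r(t,v)\) is \(O(\lc)\).

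Finally, fix \(1\le i\le L\). Three further events each have probability \(1-o(1)\). First, every site within \(W\) of \(i\) is reliable, since \(W\varepsilon=o(1)\). Second, the word \(U_{i:i+k-1}\) has no other start within \(\Lambda_1\) of \(i\). Third, the reference emits a symbol from some site \(a\) with \(p(i-a)/\Lambda\in[6.5,7.5]\). The cut \(\tau_0(a)\) is then among those processed, and case (iii) supplies an anchor with index \(i\). No unreliable cut can claim that index. Hence \(\widehat U_i=U_i\).

There are \(O(L)\) reference cuts, and each step uses \((\log L)^{O(1)}\) operations per cut.

\paragraph{Proof of Theorem~\ref{thm:upper}}
Apply Theorem~\ref{thm:single} independently to \(N\) molecules. At site \(i\), the estimates are independent, and their common law is within \(o(1)\) of \(T_{x_i}\) in total variation. Select the row of \(T\) nearest to their empirical law. The rows are distinct, so Hoeffding's inequality bounds the error probability by \(2|\cU|e^{-cN}\). This is at most \(L^{-2}\) for \(N=\lceil C\log L\rceil\). Sum over the sites.

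\paragraph{Proof of Theorem~\ref{thm:lower}}
Name two canonical symbols with intersecting rows \(\mathsf0\) and \(\mathsf1\). Let \(G_n\) be the joint law of \(K\ge1\) passes of one molecule with canonical sequence \(\mathsf0^n\). We first show
\begin{equation}
\TV(G_n,G_{n+1})\le n^{-1/2}e^{C\sqrt K}.
\label{eq:length}
\end{equation}

Put \(s=\lceil\sqrt K\rceil\) and choose \(u\) with \(T_{\mathsf0u}\ge1/|\cU|\). A block of \(s\) or \(s+1\) sites has all its states equal to \(u\) with probability at least \(|\cU|^{-s-1}\). Each pass then concatenates a binomial number of independent, identically distributed nonempty words. The likelihood ratio of \(\operatorname{Bin}(s,1-\delta)\) to \(\operatorname{Bin}(s+1,1-\delta)\) at \(j\) is \((s+1-j)/(\delta(s+1))\). Their \(\chi^2\) divergence is therefore \((1-\delta)/(\delta(s+1))\). The Kullback--Leibler divergence for \(K\) passes is thus at most \(K/(\delta s)\). The Bretagnolle--Huber bound \(1-\TV\ge\frac12e^{-D_{\rm KL}}\) shows that \(G_s\) and \(G_{s+1}\) both dominate \(\chi G_*\), for some probability law \(G_*\) and \(\chi=e^{-C\sqrt K}\).

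We amplify this overlap by a Mineka-type coupling \cite{Lindvall}. A related overlap lemma for powers of a deterministic word appears in \cite{OpenAI}. Generate the outputs of \(\mathsf0^n\) and \(\mathsf0^{n+1}\) in blocks whose lengths are uniform on \(\{s,s+1\}\). With probability \(\chi\), give both copies the same output tuple drawn from \(G_*\), and draw their block lengths independently. Otherwise give them a common length \(l\) and a common tuple from \((G_l-\chi G_*)/(1-\chi)\). Conditional on the joint past, each copy has the correct block law.

The outputs so far always agree. The difference between the numbers of remaining sites starts at one and moves up or down by one with probability \(\chi/4\) each. If it reaches zero within \(\lfloor n/(s+1)\rfloor\) blocks, complete both copies identically. Otherwise complete them independently. The reflection principle bounds the failure probability by \(O(\sqrt{s/(n\chi)})\), proving \eqref{eq:length}.

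Now use the shifted-symbol pair of \cite{MPV}, with \(n=\lfloor\sqrt L\rfloor\). Form \(x\) from \(\lfloor L/(2n+2)\rfloor\) independent segments, each equally likely to be \(\mathsf0^n\mathsf1\mathsf0^{n+1}\) or \(\mathsf0^{n+1}\mathsf1\mathsf0^n\), and pad with \(\mathsf0\). Reveal all segment boundaries in all passes. The segments then form independent binary tests.

Fix one segment. For a molecule with at most \(c_0\log^2L\) passes, apply \eqref{eq:length} on both sides of the \(\mathsf1\). Its two laws have total variation at most \(2n^{-1/2}L^{C\sqrt{c_0}}\le L^{-1/5}\) when \(c_0\) is small. All such molecules together have total variation at most \(L^{1/6-1/5}\le1/2\).

For every other molecule, reveal its states. The hypotheses differ at two sites, so their laws have common mass at least \(\beta_0^2\), where \(\beta_0=\sum_u\min(T_{\mathsf0u},T_{\mathsf1u})>0\). Common mass is supermultiplicative over independent observations. For small \(c_0\), the two complete laws therefore have common mass at least \(\frac12\beta_0^{2c_0\log L}\ge L^{-1/4}\). Each segment has Bayes error at least \(L^{-1/4}/2\). The probability of recovering all segments is at most
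\[
(1-L^{-1/4}/2)^{\lfloor L/(2n+2)\rfloor}\longrightarrow0.
\]
Worst-case success cannot exceed this average.

\paragraph{Proof of Corollary~\ref{cor:gap}}
Theorem~\ref{thm:upper} gives the upper bound in \eqref{eq:shared}. By Theorem~\ref{thm:lower}, a successful allocation reads more than \(L^{1/6}\) molecules or uses more than \(c_0^2\log^3L\) passes, which gives the lower bound.

For \eqref{eq:local}, restrict \(x\) to two symbols. With a redrawn state, or with \(T=I\), passes are independent given \(x\). Each site emits nothing with probability \(\delta\), regardless of its symbol. A pass can therefore be simulated from a binary deletion trace by replacing each surviving symbol with a word from its one-pass law, conditioned to be nonempty. By \cite{OpenAI}, for every fixed deletion probability in \((0,1)\) and fixed positive success probability, recovering every binary word of length \(L\) requires \(L^{\Omega(\log\log L)}\) independent traces. This proves \eqref{eq:local}.

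\end{document}
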